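\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\be{\mathbf{e}}
\newcommand\one{\mathbf{1}}
\newcommand\CB{\mathcal{B}}
\newcommand\Aut{\operatorname{Aut}}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\TV{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Sharp Rate of Convergence for Sandpile Groups of Random Directed Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Gamma$ be the sandpile group of a random directed bipartite graph with sides of sizes $n\ge m$ and edge probability $q$. Fix a prime power $p^a$ and $\delta>0$, and suppose that $m/n\ge 1/p+\delta$ and $q\le 1-\delta$. We determine, up to constant factors, the total variation distance between $\Gamma/p^a\Gamma$ and its Cohen--Lenstra model. For constant $q$ and $m/n$ this gives the exact exponential rate of the error in the $p$-rank theorem of Bhargava, DePascale and Koenig. Since $q$ may tend to zero, it also shows that the Sylow $p$-subgroup has the Cohen--Lenstra limit if and only if $mq-\log n\to\infty$, which extends a theorem of Singhal for constant $q$. For $\delta\le q\le1-\delta$ we also prove an exponentially small upper bound on the error for the $p$-rank when $p$ grows, up to $\exp(o(\sqrt n))$.
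\end{abstract}
\maketitle

\section{Introduction}

Consider a directed graph on a vertex set $V$, and let $x_{vw}$ be the indicator of the edge $v\to w$. Its Laplacian $M$ has rows $X_v=\sum_w x_{vw}(\be_w-\be_v)$. They lie in the lattice $\Z_0^V$ of vectors with zero sum, and the sandpile group is
\[
\Gamma=\Z_0^V/\langle X_v:v\in V\rangle .
\]
The corank of $M$ modulo a prime $p$ is $1+\dim\Gamma/p\Gamma$.

The standard model for the $p$-part of $\Gamma$ is the random $p$-group $\Gamma_\infty$ with the Cohen--Lenstra distribution
\[
\P(\Gamma_\infty\simeq H)=\frac{\prod_{i\ge2}(1-p^{-i})}{|H|\,|\Aut H|},
\qquad\text{for which}\qquad
\P(\dim\Gamma_\infty/p\Gamma_\infty=k)=\frac1{p^{k^2+k}}\frac{\prod_{i\ge k+2}(1-p^{-i})}{\prod_{i=1}^k(1-p^{-i})}.
\]
Koplewitz \cite{K1} proved that this is the limit for dense Erd\H{o}s--R\'enyi directed graphs. Nguyen and Wood \cite{NW} treated all primes at once and allowed edge probabilities down to $n^{-1+c}$. For matrices with independent entries, and for undirected Erd\H{o}s--R\'enyi graphs, Jung, Lee and Yu \cite{JLY} proved the corresponding limit theorems at a fixed prime down to density $(1+c)\log n/n$.

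In the bipartite model $V=V_1\sqcup V_2$ with $|V_1|=n\ge m=|V_2|$, and each of the $2mn$ directed edges between the sides is present independently with probability $q$. About $n/p$ vertices of $V_1$ have degree divisible by $p$. Koplewitz \cite{K2}, working with undirected graphs, showed that the $p$-rank is therefore large when $m/n<1/p$. For constant $q$ and $m=\lfloor\alpha n\rfloor$ with $\alpha>1/p$, Bhargava, DePascale and Koenig \cite{BDK} showed that the probability of each $p$-rank is given by the formula above, with error $\exp(-cn/p^2)$ for $p\ll\sqrt n$ and an unspecified $c>0$. They conjectured a Cohen--Lenstra limit for the whole Sylow $p$-subgroup. Singhal \cite{S} proved this for fixed $p,q,\alpha$, without a rate.

We find the true size of the error, at every density bounded away from $1$. Put
\[
\Delta_a=\TV\big(\Gamma/p^a\Gamma,\ \Gamma_\infty/p^a\Gamma_\infty\big),
\]
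where groups are taken up to isomorphism. Thus $\Delta_1$ is the total variation error for the $p$-rank. Let
\[
\theta_1=1-q,\qquad \theta_2=q^2+(1-q)^2,\qquad \theta=\max(\theta_1,\theta_2),
\]
\[
\lambda=n\theta_1^m+n^2\theta_2^m,\qquad \kappa=\E\min(1,p^{Z-m})\quad\text{with } Z\sim\Bin(n,1/p).
\]

\begin{theorem}\label{thm:main}
Fix a prime $p$, an integer $a\ge1$ and $\delta>0$. There are $c,C,n_0>0$ such that whenever $n\ge n_0$, $(1/p+\delta)n\le m\le n$ and $0<q\le1-\delta$,
\[
c\min(1,\lambda+\kappa)\le\Delta_a\le C\min(1,\lambda+\kappa).
\]
\end{theorem}

The two terms of $\lambda$ correspond to vertices with no outgoing edge and to pairs of vertices with the same out-neighbors. The term $\kappa$ comes from the bipartite structure. Modulo $p$, the columns of $M$ indexed by the vertices of $V_1$ with degree divisible by $p$ are supported on only $m$ rows, and they may be dependent. Each of the three terms can dominate. For example, if $p=2$, $q=1/2$ and $m=n$, then $\Delta_a$ has order exactly $\kappa=(3/4)^n$.

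\begin{corollary}\label{cor:rate}
Fix $p$, $a$, $0<q<1$ and $1/p<\alpha\le1$, and let $m=\lfloor\alpha n\rfloor$. Then $-\frac1n\log\Delta_a\to\min(\alpha\log(1/\theta),I_p(\alpha))$, where
\[
I_p(\alpha)=\begin{cases}\alpha\log(p\alpha)+(1-\alpha)\log\frac{1-\alpha}{1-1/p},&\alpha\le\frac p{2p-1},\\[2pt]
\alpha\log p-\log(2-1/p),&\alpha\ge\frac p{2p-1}.\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:threshold}
Fix $p$ and $\delta$, and let $m=m(n)$ and $q=q(n)$ satisfy the hypotheses of Theorem~\ref{thm:main}. Then $\P(\Gamma\otimes\Z_p\simeq H)\to\P(\Gamma_\infty\simeq H)$ for every finite abelian $p$-group $H$ if and only if $mq-\log n\to\infty$.
\end{corollary}

For dense graphs, the upper bound on the $p$-rank error keeps its exponential rate for primes far beyond $\sqrt n$.

\begin{theorem}\label{thm:large}
Fix $\delta>0$. Suppose that $\delta n\le m\le n$, that $\delta\le q\le1-\delta$, and that $p=p(n)\to\infty$ is prime with $\log p=o(\sqrt n)$. Then $\Delta_1\le\theta^me^{o(n)}$.
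\end{theorem}

In the setting of \cite{BDK}, the two theorems replace $\exp(-cn/p^2)$ by $\exp(-cn)$ with $c$ independent of $p$, and they replace $p\ll\sqrt n$ by $\log p=o(\sqrt n)$. We do not claim a lower bound for growing $p$, and the constant $C$ in Theorem~\ref{thm:main} may depend on $a$.

\subsection{Notation}
We assume $\delta\le1/2$ and write $N=n+m$ and $\eps=\lambda+\kappa$. The side opposite to a vertex $v$ is $V(v)$, and $d_v$ is the outdegree of $v$. We number the vertices $1,\dots,N$, starting in $V_1$ and alternating sides until $V_2$ is used up. The letters $c,C$ denote positive constants, which may change from line to line, and $n$ is always large. The distance from $x$ to the nearest integer is $\|x\|$.

\subsection{Structure of paper}
We replace the rows of $M$ by uniform rows, one at a time. This is Lindeberg's method, which Lvov \cite{L} and Shen \cite{Sh} used to obtain exponential error bounds for cokernels of i.i.d.\ matrices and of matrices with symmetries. Two further steps make it sharp here. We expand to high order, in the manner of Bergstr\"om \cite{B}, to recover the cancellation lost by taking absolute values of Fourier coefficients. We also show that the probability of a structured kernel vector decays geometrically with the number of rows already replaced. The division into structured and unstructured vectors is related to Wood's codes \cite{W}. Conditioning on the number of degrees divisible by $p$ is an idea from \cite{K2,BDK,S}.

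Section~\ref{sec:replace} gives the expansion. Section~\ref{sec:flat} bounds the probability of structured kernel vectors for fixed $p$. Section~\ref{sec:degrees} supplies the term $\kappa$ in the lower bound, and Section~\ref{sec:large} treats growing primes. Section~\ref{sec:final} combines these results.

\section{Replacing rows by uniform rows}\label{sec:replace}

In this section we compare $M$ with a matrix of uniform rows. Here $p$ may depend on $n$. We fix an integer $L\ge2$, to be chosen later, and implied constants depend only on $L$ and $a$.

Let $R=\Z/p^a\Z$, and let $\Lambda\subset R^V$ be the module of vectors with zero sum. Its dual is $\Lambda^*=R^V/R\one$, and $X_v\cdot f=\sum_{w\in V(v)}x_{vw}(f_w-f_v)$ for $f\in\Lambda^*$. With $\chi(z)=e^{2\pi iz/p^a}$, put
\[
\phi_v(f)=\E\chi(X_v\cdot f)=\prod_{w\in V(v)}\big(1-q+q\chi(f_w-f_v)\big).
\]
Let $Y,Y_1,\dots,Y_N$ be independent uniform elements of $\Lambda$. For a submodule $W\subset\Lambda^*$,
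\begin{equation}\label{eq:fourier}
\P(X_v\perp W)=\frac1{|W|}\sum_{f\in W}\phi_v(f),\qquad \P(Y\perp W)=\frac1{|W|}.
\end{equation}

A \emph{hybrid} is a fixed choice, for each $v$, of the \emph{original} row $X_v$, the \emph{uniform} row $Y_v$, or an \emph{absent} row, with at most $L+1$ rows absent. Its \emph{kernel} is the submodule of $\Lambda^*$ on which all the chosen rows vanish. Write $K_X$ and $K_Y$ for the kernels when all rows are original and when all are uniform. Write $K_k$ for the kernel when rows $1,\dots,k-1$ are uniform, row $k$ is absent and the rest are original.

By duality $K_X\simeq\Gamma/p^a\Gamma$. For $K_Y$ we use the count of Friedman and Washington \cite{FW}. The quotient of $\Z_p^{N-1}$ by $N$ Haar random vectors is almost surely finite. It is isomorphic to a given $H$ of rank $r<N$ with probability
\[
\frac{|H|^{N-1}\prod_{i=N-r}^{N-1}(1-p^{-i})}{|\Aut H|}\cdot|H|^{-N}\prod_{i=2}^N(1-p^{-i}).
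\]
The first factor counts submodules with quotient $H$, and the second is the probability that the vectors generate a given one. The product is at most $(1+O(p^{-N}))\P(\Gamma_\infty\simeq H)$, so
\begin{equation}\label{eq:FW}
\TV(K_Y,\Gamma_\infty/p^a\Gamma_\infty)=O(p^{-N}).
\end{equation}

On functions $H$ of submodules of $\Lambda^*$, define the commuting operators
\[
P_vH(K)=\E H(K\cap X_v^\perp),\qquad UH(K)=\E H(K\cap Y^\perp),\qquad D_v=P_v-U,\qquad D_S=\prod_{v\in S}D_v .
\]
The restriction of $Y$ to $K$ is uniform on $\operatorname{Hom}(K,R)$. By Fourier inversion, its $\ell^1$ distance in law from the restriction of $X_v$ is at most $\sum_{f\in K\setminus0}|\phi_v(f)|$. Hence
\begin{equation}\label{eq:DS}
|D_SH(K)|\le\|H\|_\infty\prod_{v\in S}\min\Big(2,\sum_{f\in K\setminus0}|\phi_v(f)|\Big).
\end{equation}
From now on $F$ is a real function of the isomorphism type of $K$, with $|F|\le1$. Telescoping gives
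\begin{equation}\label{eq:telescope}
\E F(K_X)-\E F(K_Y)=\sum_{k=1}^N\E D_kF(K_k).
\end{equation}

\begin{definition}
Given $0<\xi<1$, a vector $f$ is \emph{smooth} if $|\phi_v(f)|\le\xi$ for all $v$. A submodule $K$ is \emph{good} if its nonzero elements are smooth and $|K|\le\xi^{-1/2}$. Otherwise it is \emph{bad}.
\end{definition}

\begin{proposition}[Expansion]\label{prop:expand}
Let $b$ be the largest probability that the kernel of a hybrid is bad. Let $b_0$ be the same maximum over hybrids with at most $L$ original rows. Then
\[
\E F(K_X)-\E F(K_Y)=\CB+\sum_{1\le|S|\le L}T_S+O\big(N^{L+1}(\xi^{L/2}+\xi^{1/2}b+b_0)\big),
\]
where $\CB=\sum_k\E[1_{K_k\text{ bad}}\,D_kF(K_k)]$ and $T_S=U^{N-|S|}D_SF(\Lambda^*)$.
\end{proposition}

\begin{proof}
Let $H_k=1_{\text{good}}D_kF$. By \eqref{eq:DS}, $\|H_k\|_\infty\le\xi^{1/2}$. The right side of \eqref{eq:telescope} is
\[
\CB+\sum_kU^{k-1}\prod_{v>k}(U+D_v)\,H_k(\Lambda^*).
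\]
Expand the product in increasing order of $v$, and stop expanding a term once it contains $L$ factors $D_v$.

A stopped term has the form $\E D_SH_k(K)$, where $|S|=L$ and $K$ is the kernel of a hybrid whose absent rows are $S\cup\{k\}$. By \eqref{eq:DS}, its absolute value is at most $\xi^{1/2}(\xi^{L/2}+2^Lb)$.

The other terms are $U^{N-1-|S|}D_SH_k(\Lambda^*)$ with $S\subset\{k+1,\dots,N\}$ and $|S|<L$. Writing $D_v=P_v-U$ makes such a term a signed sum of $2^{|S|}$ expectations over hybrids with fewer than $L$ original rows. Replacing $H_k$ by $D_kF$ therefore changes it by $O(b_0)$, and turns it into $T_{S\cup\{k\}}$. Each nonempty set of size at most $L$ arises exactly once. There are $O(N^{L+1})$ terms in all.
\end{proof}

The size condition in the definition of a good submodule costs little.

\begin{lemma}\label{lem:size}
Suppose that $N|R|^L\xi\le1$. For the kernel $K$ of any hybrid, the probability that all its nonzero elements are smooth and $|K|>\xi^{-1/2}$ is at most $3|R|^{2L^2}\xi^{L/2}$.
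\end{lemma}

\begin{proof}
There are $|K|^L$ homomorphisms $R^L\to K$. Each consists of a quotient $Q$ of $R^L$, for which there are at most $|R|^{L^2}$ choices, and an injection $Q\to K$. There are at most $|Q|^{N-1}$ injections $Q\to\Lambda^*$. If the nonzero elements of the image are smooth, then by \eqref{eq:fourier} the image lies in $K$ with probability at most $|Q|^{-(N-L-1)}(1+|Q|\xi)^N\le3|Q|^{-(N-L-1)}$. So the expectation of $|K|^L$, restricted to the event that all nonzero elements are smooth, is at most $3|R|^{2L^2}$. Apply Markov's inequality.
\end{proof}

To estimate $T_S$, let $h(s)$ be the supremum of $\P(\sum_{i=1}^sx_ig_i=0)$ over nonzero elements $g_1,\dots,g_s$ of abelian $p$-groups. Here the $x_i$ are independent Bernoulli$(q)$ variables, and $h(0)=1$.

\begin{lemma}\label{lem:h}
Let $\beta=|1-2q|$. Then $h(1)=\theta_1$ and $h(s)\le(1+\beta^s)/2$. In particular $h(s)\le\theta_2$ for $s\ge2$. If $p$ is odd and $s\ge3$, then $h(s)\le3/8+2\beta$.
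\end{lemma}

\begin{proof}
Generate $x_i$ by taking its more likely value with probability $\beta$ and tossing a fair coin otherwise. If at least one coin is tossed, the sum vanishes with conditional probability at most $1/2$. This gives $(1+\beta^s)/2$.

For the last claim, condition on $x_4,\dots,x_s$. The solutions $(x_1,x_2,x_3)$ include no two adjacent points of the cube. Four solutions would form a parity class, and either parity class forces $2g_1=0$. So there are at most three. The law of $(x_1,x_2,x_3)$ is within $3\beta/2$ of uniform in total variation.
\end{proof}

For a submodule $J\subset R^S$, let $\pi(J)$ be the probability that $\sum_{v\in S}u_vX_v=0$ for all $u\in J$. Say that $J$ has \emph{full support} if no coordinate vanishes identically on it.

\begin{lemma}\label{lem:T}
For $1\le|S|\le L$ we have
\[
T_S=\sum_{J\text{ of full support}}\mu_S(J)\pi(J)+O(p^{C-N}),
\]
where $|\mu_S(J)|\le p^C$ and $\pi(J)\le\big(h(|S\cap V_1|)h(|S\cap V_2|)\big)^{m-L}$. If $a=1$ and $F(K)=-1/|K|$, then $\mu_S(J)\ge c_p>0$ for every line $J$.
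\end{lemma}

\begin{proof}
For $y=(y_v)_{v\in S}\in\Lambda^S$, let $J(y)=\{u:\sum u_vy_v=0\}$. The Smith normal form shows that $y^\perp\simeq J(y)\oplus R^{N-1-|S|}$. So $U^{N-|S|}F(y^\perp)=\Phi(J(y))$ for a function $\Phi$ with $|\Phi|\le1$. Define $\mu_S$ by $\Phi(J')=\sum_{J\subset J'}\mu_S(J)$. There are at most $|R|^{L^2}$ submodules, each of length at most $aL$, so induction on the length gives $|\mu_S|\le p^C$.

Now $T_S$ is the integral of $\sum_J\mu_S(J)1_{J\subset J(y)}$ against the product over $v\in S$ of the signed measures $\operatorname{law}(X_v)-\operatorname{law}(Y)$. If $J$ vanishes at the coordinate $v$, its indicator does not depend on $y_v$ and integrates to zero. If $J$ has full support, expand the product. The term with all rows original is $\pi(J)$. Each other term is at most $p^{-(N-1)}$ in absolute value, since it prescribes a nonzero multiple of a uniform row.

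For $J$ of full support, the coordinate maps $g_v\in\operatorname{Hom}(J,R)$ are nonzero. Each column $w\in V_2\setminus S$ imposes the condition $\sum_{v\in S\cap V_1}x_{vw}g_v=0$, and similarly with the sides exchanged. These conditions are independent, which gives the bound on $\pi(J)$.

For the last claim let $t=N-|S|$. Then $\mu_S(J)=\Phi(J)-\Phi(0)=\E[\,|K\cap Q|^{-1}-|K|^{-1}]$, where $K$ is the kernel of a uniform $t\times t$ matrix and $Q$ is a fixed hyperplane. The integrand is nonnegative. It equals $1-1/p$ when $K$ is a line outside $Q$, and the probability of this is bounded below in terms of $p$.
\end{proof}

\section{Flat kernel vectors}\label{sec:flat}

In this section $p,a,\delta$ are fixed and the hypotheses of Theorem~\ref{thm:main} hold. We show that nearly constant kernel vectors appear with probability $O(\eps)$, and we identify the ones that matter. We start with two facts about $\eps$. As $n\to\infty$,
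\begin{equation}\label{eq:equiv}
\lambda\to0\iff n\theta_1^m\to0\iff mq-\log n\to\infty .
\end{equation}
Indeed, where $mq>\log^2n$ all three hold, because $\theta\le1-2\delta q$. Where $mq\le\log^2n$ we have $\theta_1^m\sim e^{-mq}$ and $\theta_2^m\sim e^{-2mq}$.

\begin{lemma}\label{lem:kappa}
We have $\frac12p^{\lfloor n/p\rfloor-m}\le\kappa\le e^{-cn}$. Let $Z_t\sim\Bin(t,1/p)$ and $\kappa(t)=\E\min(1,p^{Z_t-m})$. For $t\le n$,
\[
\kappa(t)\le C\,\E[p^{Z_t-m};Z_t<m],\qquad(1+c)\kappa(t)\le\kappa(t+1)\le p\kappa(t).
\]
\end{lemma}

\begin{proof}
The first bounds follow from $\P(Z_n\ge\lfloor n/p\rfloor)\ge1/2$ and Chernoff's inequality. For $m-1\le z\le t$,
\[
\frac{\P(Z_t=z+1)}{\P(Z_t=z)}=\frac{t-z}{(p-1)(z+1)}\le1-c .
\]
Hence $\P(Z_t\ge m)\le C\P(Z_t=m-1)$, which gives the bound on $\kappa(t)$. Finally, $\kappa(t+1)-\kappa(t)=(1-1/p)\E[p^{Z_t-m};Z_t<m]$.
\end{proof}

For the rest of this section and in Section~\ref{sec:degrees}, we work along a sequence of parameters with $n\to\infty$ and $\eps\to0$. Constants may depend on the sequence. We assume that it lies in one of three regimes:
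\begin{itemize}
\item \emph{dense}: $q$ tends to a positive limit;
\item \emph{sparse}: $q\to0$ and $mq>\log^2n$;
\item \emph{very sparse}: $mq\le\log^2n$.
\end{itemize}
In the last two regimes $n(\theta_2/\theta_1)^m=n\theta_1^me^{O(mq^2)}\to0$, so
\begin{equation}\label{eq:sparse}
\eps\sim n\theta_1^m\ge e^{-(1+o(1))mq}=e^{-o(n)}.
\end{equation}
In the dense regime,
\begin{equation}\label{eq:dense}
h_*^m\le\eps e^{-cn},\qquad\text{where } h_*=\max\Big(1/p,\ \sup_{s\ge3}h(s)\Big).
\end{equation}
To see this, note that Lemma~\ref{lem:kappa} gives $(1/p+o(1))^m\le\kappa e^{-cn}$. By Lemma~\ref{lem:h}, for $s\ge3$ we have $h(s)\le\theta_2-c$ unless $p=2$ and $q\to1/2$. In that case $h(s)\le1/p+o(1)$.

For $f\in\Lambda^*$, let $s_i(f)$ be the least number of entries that must be changed to make $f$ constant on $V_i$. Fix a small $\sigma>0$, and call $f\ne0$ \emph{flat} if $\min(s_1(f),s_2(f))\le\sigma n$. For $z\neq0$ we have $|1-q+q\chi(z)|\le e^{-cq}$. So we may choose
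\[
\xi=e^{-c_\sigma mq}=o(1)
\]
with two properties. Every nonzero vector that is not flat is smooth. Also, any linear form modulo $p$ in the edge variables with more than $\sigma n$ nonzero coefficients takes each value with probability within $\xi$ of $1/p$. In particular this applies to $d_v$.

A nonzero multiple of a flat vector is flat. Thus if a kernel over $R$ contains a flat vector, it contains one of order $p$, and the kernel of the same hybrid modulo $p$ contains one too.

\begin{definition}
A flat vector modulo $p$ is \emph{regular} if one of the following holds:
\begin{enumerate}
\item it is a multiple of some $\be_v$, and $q\le1/2$;
\item it is a multiple of $\be_v-\be_w$, with $v,w$ on the same side;
\item it is constant on one side and has $s_i>\sigma n$ on the other.
\end{enumerate}
The other flat vectors are \emph{irregular}.
\end{definition}

For regular $f$, the probability $\P(X_v\cdot f=0)$ is either within $\xi$ of $1/p$, or equal to $1$, to $\theta_2$, or (in the first case) to $\theta_1\ge1/2$. Therefore
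\begin{equation}\label{eq:sign}
\P(X_v\cdot f=0)\ge1/p-\xi\quad\text{for all $v$, unless $f$ is irregular.}
\end{equation}

\begin{proposition}[Flat vectors are rare]\label{prop:flat}
If $\sigma$ is small enough, the following holds for every fixed $L$. Let $K$ be the kernel modulo $p$ of a hybrid with at least $j$ uniform rows on each side. Then, uniformly in the hybrid,
\[
\P(K\text{ contains a flat vector})=O(\eps e^{-cj}),\qquad\P(K\text{ contains an irregular vector})=o(\eps e^{-cj}).
\]
\end{proposition}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(\eps e^{-cn})$. Since $j\le n$, negligible terms can be ignored. When $q\to0$, every bound $e^{-cn}$ is negligible by \eqref{eq:sparse}. On either side there are at most $e^{\eta n}$ vectors with at most $\sigma n$ nonzero entries, where $\eta\to0$ as $\sigma\to0$. Every exponential rate that we compare with $\eta$ or $\sigma$ below is independent of $\sigma$ and $L$, so one small $\sigma$ suffices.

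\smallskip
\emph{Case 1: $s_1,s_2\le\sigma n$, and the majority values on the two sides differ.} At least $N-2\sigma n-L-1$ rows vanish on $f$ with probability at most $1/p+\xi$ each. The union bound gives $Ce^{2\eta n}(1/p+\xi)^{N-2\sigma n}\le p^{-m}e^{-cn}$, which is negligible.

\smallskip
\emph{Case 2: $s_1,s_2\le\sigma n$, and the majority values agree.} Take the common value to be $0$, so that $f$ has support of size $s=s_1+s_2\ge1$. An original row at a vertex $v$ with $f_v=0$ and $V(v)=V_i$ vanishes on $f$ with probability at most $h(s_i)$.

If $s=1$, the uniform rows on the side of the support give a factor $p^{-j}$. The total is then $O(p^{-j}n\max(\theta_1,1/p)^m)=O(p^{-j}\eps)$. These vectors are regular unless $q>1/2$. In that case $\max(\theta_1,1/p)\le\theta_2$, and the total is $O(p^{-j}\eps/n)$. Now let $s\ge2$.

Consider the dense regime. Vectors with $\max(s_1,s_2)\ge3$ contribute at most $Ce^{2\eta n}p^{\sigma n}h_*^m$, which is negligible by \eqref{eq:dense}. Vectors with $1\le s_1,s_2\le2$ contribute $O(n^4\theta^N)$, which is also negligible. The remaining vectors have two nonzero entries, on the same side. If these entries sum to zero, the vector is regular, and the total is $O(p^{-j}n^2\theta_2^m)$. Otherwise the total is $O(p^{-j}n^2\max(\theta_1^2,1/p)^m)=o(p^{-j}\eps)$.

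Now let $q\to0$. Put $u=qs$ and $\bar h(t)=(1+(1-2q)^t)/2\ge\max(h(t),1/p)$. If $u>1/10$, then $\bar h(s_i)\le(1+e^{-1/10})/2$ for some $i$. These vectors contribute at most $e^{2\eta n}((1+e^{-1/10})/2)^{m-\sigma n-L-1}$, which is negligible. If $u\le1/10$, then
\[
9/10\le\bar h(s_i)\le\exp(-qs_i(1-u)).
\]
A uniform row vanishes on $f$ with probability $1/p\le\frac59\bar h(s_i)$. Hence
\[
\P(f\in K)\le(5/9)^j\big(\bar h(s_1)\bar h(s_2)\big)^{m-s-L-1}\le C(5/9)^je^se^{-mqs(1-u)} .
\]
There are at most $(eNp/s)^s$ vectors with support of size $s$. They contribute at most $C(5/9)^jz_s^s$, where $z_s=Cne^{-mq(1-u)}/s$.

In the sparse regime $z_s\le e^{-0.8mq}$, so $\sum_{s\ge2}z_s^s=o(\eps)$ by \eqref{eq:sparse}. In the very sparse regime we have $n^u\le es$. This is clear if $u\le1/\log n$, and otherwise $s\ge m/\log^3n$. Hence $z_s\le C(ne^{-mq})^{1-u}\le C\eps^{0.9}$, and again $\sum_{s\ge2}z_s^s=o(\eps)$.

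\smallskip
\emph{Case 3: $s_i\le\sigma n$ on one side $A$, but not on the other side $B$.} Normalize the majority value on $A$ to be $0$, and fix $g=f|_A$. Expose the original rows of $B$, and let $Z$ be the number of them with $d_v\equiv0\pmod p$. The equation of row $v$ is
\[
\sum_{w\in A}x_{vw}g_w=d_vf_v .
\]
It determines $f_v$ if $d_v\not\equiv0$. Let $E_g$ be the event that the left side vanishes for all the $Z$ rows with $d_v\equiv0$. If $B$ has $t\ge j$ rows that are not original, there are $p^{Z+t}$ candidates for $f|_B$ on $E_g$, and none off $E_g$.

A candidate belonging to Case 3 satisfies each uniform row with probability $1/p$, and each original row of $A$ with probability at most $1/p+\xi$. So the contribution of $g$ is at most
\begin{equation}\label{eq:case3}
\E\Big[1_{E_g}\min\big(1,\,Cp^{Z-m}(1+p\xi)^n\big)\Big].
\end{equation}
Here $Z$ is binomial, with at most $n-j$ trials and success probability within $\xi$ of $1/p$.

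If $q\to0$, we use $(1+p\xi)^n=e^{o(n)}$ and $\P(Z>m-\delta n/2)\le e^{-cn}$. They show that \eqref{eq:case3} is $O(e^{-cn})$, so the sum over $g$ is negligible.

In the dense regime $\xi$ is exponentially small. At the cost of a factor $1+o(1)$ we may drop $(1+p\xi)^n$ and take the success probability to be $1/p$. The choice $g=0$ gives regular vectors. By Lemma~\ref{lem:kappa} it contributes $O(\kappa(n-j))=O(\kappa e^{-cj})$.

Let $g\ne0$. Given the edges from $v$ to the support of $g$, the residue of $d_v$ is still within $\xi$ of uniform. So, given the residues of the degrees, $E_g$ has probability at most $(\theta+o(1))^Z$. Splitting at $Z=n/(2p)$ bounds \eqref{eq:case3} by
\[
Cp^{n/(2p)-m}+C(\theta+o(1))^{n/(2p)}\kappa=O(\kappa e^{-cn}).
\]
The sum over $g\ne0$ is therefore negligible.
\end{proof}

The hybrid defining $K_k$ has at least $\min(m,\lfloor(k-1)/2\rfloor)$ uniform rows on each side. Consequently
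\begin{equation}\label{eq:sumflat}
\sum_k\P(K_k\text{ contains a flat vector})=O(\eps),\qquad\sum_k\P(K_k\text{ contains an irregular vector})=o(\eps),
\end{equation}
the second statement being for $a=1$.

In the very sparse regime $\xi$ may be too large for Proposition~\ref{prop:expand} to help, and we use a first moment computation instead. Call $f$ \emph{typical} if $|\phi_v(f)e^{q|V(v)|}-1|\le1/2$ for all $v$.

\begin{lemma}\label{lem:verysparse}
In the very sparse regime, consider the nonzero $f\in K_k$ that have no flat multiple. Uniformly in $k$, their expected number is $O(1)$, and the expected number of them that are not typical is $O(\exp(-cn^{1/3}))$.
\end{lemma}

\begin{proof}
Regard a vector $f$ of order $d$ as a function $V\to\Z/d\Z$. Let $u(f)$ be the largest deviation from $1/d$ of the frequency of any value on either side. By Hoeffding's inequality, at most $Cd^Ne^{-cu^2n}$ functions have $u(f)>u$. Since $nq^2\to0$, taking logarithms in the product defining $\phi_v$ gives
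\[
\phi_v(tf)=\exp\big(-q|V(v)|+O(u(f)mq)+o(1)\big)\qquad(t\not\equiv0\bmod d).
\]
By \eqref{eq:fourier},
\[
\P(f\in K_k)\le d^{-(N-1)}e^{w(f)},\qquad w(f)=dN\max_{v,\ t\not\equiv0}|\phi_v(tf)| .
\]
If $u(f)\le n^{-1/3}$, then $f$ is typical and $w(f)=O(ne^{-mq})=o(1)$. These vectors contribute $O(1)$. If $n^{-1/3}<u(f)\le u_0$ for a small constant $u_0$, then $w(f)=O(ne^{-3mq/4})=O(n^{1/4})$ by \eqref{eq:equiv}. If $u(f)>u_0$, then $w(f)\le dN\xi=o(n)$. In the last two ranges, Hoeffding's bound gives a total of $O(\exp(-cn^{1/3}))$.
\end{proof}

\section{Degrees divisible by $p$}\label{sec:degrees}

In this section we show that the vectors responsible for $\kappa$ do occur, in kernels of bounded size. We take $a=1$ and work in the dense regime. Let $\nu(K)$ be the number of nonzero $f\in K$ that are constant on $V_2\cup\{1\}$. Every such vector has $\phi_1(f)=1$.

\begin{proposition}\label{prop:kappa}
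We have $\E[\nu(K_1)/|K_1|^2]\ge c\kappa$.
\end{proposition}

Let $q_*=\max(q,1-q)\le1-c$. We use Odlyzko's lemma \cite{O}: a vector of independent Bernoulli$(q)$ entries lies in a given subspace of codimension $r$ with probability at most $q_*^r$. This holds because some $r$ coordinates are determined by the others.

\begin{lemma}\label{lem:chain}
Let $r\ge0$ be an integer, and let $\ell_1,\dots,\ell_t$ be independent random linear forms on an $\F_p$-space $Q$. Suppose that $\P(\ell_i|_W=0)\le2pq_*^{\dim W-r}$ for all $i$ and all subspaces $W$. Then their common kernel has expected dimension at most $\max(\dim Q-t,0)+r+C$.
\end{lemma}

\begin{proof}
Choose an integer $r_0$ with $2pq_*^{r_0}\le1/2$, and expose the forms in order. While the kernel has dimension $r+r_0+i$ with $i\ge1$, each form fails to shrink it with probability at most $q_*^i/2$. The expected number of failures at that dimension is thus at most $q_*^i$. The final dimension is either at most $r+r_0$, or equal to $\dim Q-t$ plus the total number of these failures.
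\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Condition on the residues of $d_v$ for $v\in V_1\setminus\{1\}$, and let $I$ be the set where the residue is zero. Suppose that $n/(2p)\le|I|\le m$. For small $\sigma$, at least $p^{|I|}/2$ vectors $f$ are supported on $I$ and have $s_1(f)>\sigma n$. Fix one. The rows of $V_1\setminus\{1\}$ vanish on it, so it lies in $K_1$ with probability at least $(1/p-\xi)^m\ge p^{-m}/2$.

Condition further on $f\in K_1$. We claim that now $\E\dim K_1\le C$. The rows are still independent, and each has been conditioned on an event of probability at least $1/(2p)$. So Odlyzko's bound holds with an extra factor $2p$.

Let $Q\subset\Lambda^*$ be the kernel of the rows of $V_1\setminus\{1\}$, so that $\dim Q\ge m$. Let $Q_0\subset Q$ consist of the vectors that are constant on $V_1$. Consider the forms $\ell_v(g)=\sum_wx_{vw}g_w$ on $\F_p^{V_2}$. An element of $Q$ is determined by its values on $I\cup\{1\}\cup V_2$, and its restriction to $V_2$ lies in $\bigcap_{v\in I}\ker\ell_v$. Also $Q_0\simeq\bigcap_{v\in V_1\setminus\{1\}}\ker\ell_v$. Lemma~\ref{lem:chain} with $r=0$ gives
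\[
\E\dim Q\le|I|+1+(m-|I|)+C,\qquad\E\dim Q_0\le C .
\]
Now fix the rows of $V_1$. For $w\in V_2$, the map $g\mapsto(g_v-g_w)_{v\in V_1}$ on $Q$ has kernel inside $Q_0$. So Lemma~\ref{lem:chain} applies to the $m$ rows of $V_2$ with $r=\dim Q_0$. Averaging gives $\E\dim K_1\le\E\dim Q-m+\E\dim Q_0+C$, which proves the claim.

By Jensen's inequality, the conditional expectation of $|K_1|^{-2}$ is at least $c$. We sum over $f$ and average over the residues. The law of $|I|$ is pointwise within a factor $1+o(1)$ of that of $Z_{n-1}$. Hence Lemma~\ref{lem:kappa} gives
\[
\E[\nu(K_1)/|K_1|^2]\ge c\,\E\big[p^{Z_{n-1}-m};\ n/(2p)\le Z_{n-1}\le m\big]\ge c\kappa-O(p^{n/(2p)-m}),
\]
and the last term is $o(\kappa)$.
\end{proof}

\section{Large primes}\label{sec:large}

In this section $a=1$ and the hypotheses of Theorem~\ref{thm:large} hold. Our goal is the following substitute for Proposition~\ref{prop:flat}.

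\begin{proposition}\label{prop:large}
There is $\gamma=\gamma(\delta)>0$ such that, with $\xi=e^{-\gamma n}$ and any fixed $L$, the kernel of a hybrid contains a nonzero vector that is not smooth with probability at most $\theta^me^{o(n)}$.
\end{proposition}

Let $\psi(z)=\exp(-4\delta\|z/p\|^2)$, so that $|1-q+q\chi(z)|\le\psi(z)$. For a side $A$ and $g\in\F_p^A$, put
\[
\rho(g)=\max_{z\in\F_p}\frac1p\sum_{t\in\F_p}\prod_{w\in A}\psi(t(g_w-z))\ \ge\ \frac1p .
\]
Fourier inversion gives $\P(X_v\cdot f=0)\le\rho(f|_{V(v)})$. Call $g$ \emph{spread} if the product is at most $e^{-\gamma n}$ for all $z$ and all $t\ne0$. A spread vector has $\rho(g)\le2/p$, and $f$ is smooth if both its restrictions are spread.

The next lemma is a counting statement in the spirit of \cite{FJLS,LMN}. Its combination of sumsets with Parseval's identity comes from the method of Hal\'asz \cite{H}, as developed by Nguyen and Vu \cite{NV}.

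\begin{lemma}\label{lem:count}
For each $0<\eta<1$ there is $\gamma>0$ such that, uniformly for $1/p\le\rho\le\eta/4$, at most $e^{o(n)}(\eta/\rho)^{|A|}$ vectors $g\in\F_p^A$ have $\rho(g)\ge\rho$ and are not spread.
\end{lemma}

\begin{proof}
Suppose first that $p\rho\le4$. If $g$ is not spread, then for some $z$ and some $t\ne0$, at least half of its entries satisfy $\|t(g_w-z)/p\|\le\sqrt\gamma/\delta$. The number of such $g$ is at most
\[
p^2(2p)^{|A|}(2\sqrt\gamma/\delta+1/p)^{|A|/2}\le p^2(\eta p/4)^{|A|}\le p^2(\eta/\rho)^{|A|},
\]
provided that $\gamma$ is small and $p$ is large.

Now let $p\rho>4$. At the cost of a factor $p$, assume that $z=0$ attains the maximum in $\rho(g)$. Put $k=\lceil16/\eta\rceil$ and $\tau=\delta/(2\pi^2k^2)$. Choose the entries of $g$ in order, and set
\[
w_j(t)=\prod_{i\le j}\psi(tg_i),\qquad W_j=\sum_tw_j(t).
\]
Then $p=W_0\ge W_1\ge\dots\ge p\rho$. Call step $j$ \emph{expensive} if $W_j<(1-\tau)W_{j-1}$. There are at most $\tau^{-1}\log p$ expensive steps.

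Given $g_1,\dots,g_{j-1}$, let $\Omega$ be the set of values of $g_j$ for which step $j$ is not expensive. Let $t$ be random with law $w_{j-1}/W_{j-1}$. Since $1-\psi(z)\ge2\delta\|z/p\|^2$, every $z\in\Omega$ has $\E\|tz/p\|^2\le\tau/(2\delta)$. By the triangle inequality in $L^2$, every $z$ in the $k$-fold sumset $k\Omega$ satisfies
\[
\E\cos(2\pi tz/p)\ge1-2\pi^2k^2\tau/(2\delta)=1/2 .
\]
Parseval's identity now gives $|k\Omega|W_{j-1}^2/4\le p\sum_tw_{j-1}(t)^2\le pW_{j-1}$, so $|k\Omega|\le4/\rho<p$. The Cauchy--Davenport inequality $|k\Omega|\ge\min(p,k(|\Omega|-1)+1)$ then yields $|\Omega|\le1+4/(k\rho)\le\eta/(2\rho)$.

We choose the expensive steps, then their entries and the other entries in order. The number of vectors is at most $p\,2^{|A|}p^{\tau^{-1}\log p}(\eta/(2\rho))^{|A|}$. This suffices because $\log^2p=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
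Choose $\eta$ with $e^9(4\eta)^\delta\le1/4$, and take $\gamma$ from Lemma~\ref{lem:count}. Since $\theta^m\ge2^{-n}$, events of probability $4^{-n}e^{o(n)}$ can be discarded.

For nonzero $g_1,\dots,g_s$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\frac1p\sum_t\prod_{i=1}^s\psi(tg_i)\le\frac1p\sum_t\psi(t)^s\le\frac1p+\frac C{\sqrt s}.
\end{equation}
So a vector with $\rho(g)>\eta/4$ is constant outside $O(1)$ entries, and there are $e^{o(n)}$ such vectors.

We also have $\P(d_v\equiv0)\le p^{-1/3}$. For $p\le n$ this follows from \eqref{eq:holder}, and for $p>n$ the event forces $d_v=0$. So if $Z$ is the number of original rows on a given side with $d_v\equiv0$, then $\P(p^Z>e^{9n})\le2^ne^{-3n}\le4^{-n}$. We discard this event for both sides.

Fix a side $A$, a vector $g\in\F_p^A$ and a number $\rho'\in[1/p,1]$, and let $B$ be the other side. We bound the probability that the kernel contains a nonconstant $f$ with $f|_A=g$ and $\rho(f|_B)\le\rho'$. As in Case 3 of Proposition~\ref{prop:flat}, exposing the original rows of $B$ leaves at most $e^{9n}p^t$ candidates, where $t$ is the number of other rows of $B$. Each candidate with $\rho(f|_B)\le\rho'$ satisfies the remaining rows with probability at most $p^{L+1-t}(\rho')^{|A|}$. Outside the discarded event, the probability is therefore at most
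\begin{equation}\label{eq:oneg}
e^{9n+o(n)}(\rho')^{|A|}.
\end{equation}

Let $f$ be nonconstant and not smooth. We can name the sides so that $f|_A$ is not spread and $\rho(f|_B)\le2\rho(f|_A)$. Indeed, if one restriction is spread, let its side be $B$. Otherwise let $A$ be the side with the larger value of $\rho$. There are now three possibilities.

If $\rho(f|_A)\le\eta/4$, divide into $O(\log p)$ ranges $\rho\le\rho(f|_A)<2\rho$. Lemma~\ref{lem:count}, together with \eqref{eq:oneg} for $\rho'=4\rho$, bounds the total by $e^{9n+o(n)}(4\eta)^{|A|}\le4^{-n}e^{o(n)}$.

If $\rho(f|_A)>\eta/4\ge\rho(f|_B)$, there are $e^{o(n)}$ choices of $f|_A$. Then \eqref{eq:oneg} with $\rho'=\eta/4$ gives the same bound.

In the remaining case there are $e^{o(n)}$ choices of $f$, and $f$ is constant on each side outside $O(1)$ entries. Since $f$ is nonconstant, on some side it is not identically equal to the majority value of the other side. By Lemma~\ref{lem:h}, at least $m-O(1)$ rows vanish on $f$ with probability at most $\max(\theta,1/p)=\theta$ each. The total is $\theta^me^{o(n)}$.
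\end{proof}

\section{Proofs of the main results}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem fails, there is a sequence of parameters with $n\to\infty$ along which $\Delta_a/\min(1,\eps)$ tends to $0$ or to $\infty$. After passing to a subsequence, either $\eps$ is bounded below, or $\eps\to0$ in one of the three regimes. It suffices to prove both bounds along each such sequence. Since $\Delta_a\ge\Delta_1$, we take $a=1$ for the lower bounds. The error in \eqref{eq:FW} is $o(\kappa)$, so we may compare with $K_Y$ in place of $\Gamma_\infty/p^a\Gamma_\infty$.

\smallskip
\emph{When $\eps$ is bounded below.} The upper bound is trivial. By \eqref{eq:equiv} and Lemma~\ref{lem:kappa}, $n\theta_1^m\ge c_1>0$. The number of zero rows in $V_1$ stochastically dominates $\Bin(n,c_1/n)$, and $k+1$ zero rows force $\dim K_X\ge k$. So
\[
\liminf\P(\dim K_X\ge k)\ge e^{-c_1}c_1^{k+1}/(k+1)!\,.
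\]
The same tail for $\Gamma_\infty$ is $O(p^{-k^2})$. A large fixed $k$ gives $\Delta_1\ge c$.

\smallskip
\emph{Upper bound in the dense and sparse regimes.} Here $\xi=e^{-c_\sigma mq}$ is smaller than any power of $1/n$, while $\eps\ge e^{-Cmq}$. Choose $L$ with $\xi^{L/2}\le\xi\eps$. Lemma~\ref{lem:size}, Proposition~\ref{prop:flat} and \eqref{eq:sumflat} give
\begin{equation}\label{eq:bad}
b=O(\eps),\qquad b_0=O(\eps(\xi+e^{-cn})),\qquad\sum_k\P(K_k\text{ bad})=O(\eps).
\end{equation}
So the error in Proposition~\ref{prop:expand} is $o(\eps)$, and $\CB=O(\eps)$.

Suppose that $S$ meets both sides or has at least three vertices on one side. Then Lemma~\ref{lem:T} bounds each $\pi(J)$ by $\theta^{2(m-L)}$ or by $\sup_{s\ge3}h(s)^{m-L}$. This is $O(\eps e^{-cn})$ in the dense regime, by \eqref{eq:dense}. It is $O(e^{-1.9mq})$ in the sparse regime, by Lemma~\ref{lem:h}. In both cases these sets contribute $o(\eps)$ in total. Hence
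\begin{equation}\label{eq:firstorder}
\E F(K_X)-\E F(K_Y)=\CB+\sum_S\ \sum_{J\text{ of full support}}\mu_S(J)\pi(J)+o(\eps),
\end{equation}
where $S$ runs over singletons and pairs on one side. The double sum is $O(n\theta_1^m+n^2\theta_2^m)$. All the estimates are uniform in $F$, so $\Delta_a=O(\eps)$.

\smallskip
\emph{Upper bound in the very sparse regime.} By \eqref{eq:DS}, \eqref{eq:sumflat} and Lemma~\ref{lem:verysparse},
\begin{equation}\label{eq:absolute}
\sum_k|\E D_kF(K_k)|\le O(\eps)+O(Ne^{-mq})+O(Ne^{-cn^{1/3}})=O(\eps).
\end{equation}
Now use \eqref{eq:telescope}.

\smallskip
\emph{The test function for the lower bound.} Take $F(K)=-1/|K|$. Intersecting with $y^\perp$ divides $|K|$ by $p$ unless $y\perp K$. So \eqref{eq:fourier} gives
\begin{equation}\label{eq:test}
D_kF(K)=\frac{p-1}{|K|}\Big(\P(X_k\perp K)-\frac1{|K|}\Big)=\frac{p-1}{|K|^2}\sum_{f\in K\setminus0}\phi_k(f).
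\end{equation}
The nonzero multiples of a vector $f$ contribute $p\P(X_k\cdot f=0)-1$ to the last sum. By \eqref{eq:sign}, if $K$ has no irregular vector then
\begin{equation}\label{eq:positive}
D_kF(K)\ge-p\xi\quad\text{for all }k,\qquad D_1F(K)\ge\nu(K)/|K|^2-p\xi .
\end{equation}

\smallskip
\emph{Lower bound in the dense and sparse regimes.} A submodule with $\nu(K)>0$ is bad. So \eqref{eq:positive}, \eqref{eq:bad} and \eqref{eq:sumflat} give
\[
\CB\ge\E[\nu(K_1)/|K_1|^2]-o(\eps)\ge c\kappa-o(\eps).
\]
The second step is Proposition~\ref{prop:kappa} in the dense regime. In the sparse regime it holds because $\kappa=o(\eps)$.

In the double sum of \eqref{eq:firstorder}, every line $J$ has $\mu_S(J)\ge c$. The only other terms have $J=\F_p^2$. They require two zero rows and contribute $O(n^2\theta_1^{2m})=o(\eps)$. The singletons in $V_1$ contribute at least $cn\theta_1^m$, which is enough in the sparse regime by \eqref{eq:sparse}.

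In the dense regime we also use pairs $v,w\in V_1$, with $J$ spanned by $(1,-1)$. The two vertices have the same out-neighbors with probability $\theta_2^m$. Given this, their common degree is $\Bin(m,q^2/\theta_2)$, which is divisible by $p$ with probability $1/p+o(1)$. In that event $X_v=X_w$ modulo $p$. So these pairs contribute at least $cn^2\theta_2^m$. In both regimes \eqref{eq:firstorder} is at least $c\eps$, and hence $\Delta_1\ge c\eps$.

\smallskip
\emph{Lower bound in the very sparse regime.} We use \eqref{eq:telescope}. The events that $K_k$ contains a flat vector contribute at least $-o(\eps)$ in total, by \eqref{eq:positive} and \eqref{eq:sumflat}. The events that it contains no flat vector, but some nonzero vector that is not typical, contribute $O(Ne^{-cn^{1/3}})=o(\eps)$. On the remaining event, which has probability $1-o(1)$, \eqref{eq:test} gives
\[
D_kF(K_k)\ge\frac{|K_k|-1}{2|K_k|^2}\,e^{-q|V(k)|}\ge0 .
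\]
Since \eqref{eq:absolute} holds for every test function and bounds every partial sum of \eqref{eq:telescope},
\[
\P(\dim(K_k\cap X_k^\perp)=1)\ge\P(\dim K_Y=1)-O(\eps)\ge c .
\]
Thus $\P(1\le\dim K_k\le2)\ge c$. Summing over $k\in V_1$ gives $\E F(K_X)-\E F(K_Y)\ge cne^{-mq}-o(\eps)$. As $\eps\sim ne^{-mq}$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $-\frac1n\log\lambda\to\alpha\log(1/\theta)$. By Stirling's formula, $-\frac1n\log\kappa$ tends to the minimum over $x\in[0,1]$ of
\[
x\log(px)+(1-x)\log\frac{1-x}{1-1/p}+\max(\alpha-x,0)\log p .
\]
This convex function is smallest at $x=\min(\alpha,p/(2p-1))$, where it equals $I_p(\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By Theorem~\ref{thm:main}, \eqref{eq:equiv} and Lemma~\ref{lem:kappa}, for each $a$ we have $\Delta_a\to0$ if and only if $mq-\log n\to\infty$. If $p^{a-1}H=0$, then $\Gamma\otimes\Z_p\simeq H$ exactly when $\Gamma/p^a\Gamma\simeq H$, and likewise for $\Gamma_\infty$. This proves sufficiency. Conversely, pointwise convergence to the probability distribution of $\Gamma_\infty$ implies convergence in total variation, and so $\Delta_1\to0$.
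\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $\xi=e^{-\gamma n}$ as in Proposition~\ref{prop:large}, and choose $L$ with $\xi^{L/2}\le4^{-n}$. Every fixed power of $pN$ is $e^{o(n)}$. So Proposition~\ref{prop:large} and Lemma~\ref{lem:size} give $b_0\le b\le\theta^me^{o(n)}$, and we have $|\CB|\le2Nb$. Lemmas~\ref{lem:h} and~\ref{lem:T} give $|T_S|\le\theta^me^{o(n)}$ for $1\le|S|\le L$. The theorem now follows from Proposition~\ref{prop:expand} and \eqref{eq:FW}.
\end{proof}

\end{document}
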